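# GENERIC CONVERGENCE OF STOCHASTIC BACKWARD-FORWARD AND FORWARD-BACKWARD ALGORITHMS TO LOCAL MINIMIZERS, WITHOUT TAMENESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a nonconvex sum $f+g$ on $\mathbf R^d$ by splitting methods with a noisy forward step. The noise is centered, with uniformly nondegenerate covariance and locally bounded fourth moment, and the steps or relaxation parameters are, for instance, proportional to $n^{-\alpha}$ with $1/2<\alpha<1$. We prove that, for almost every linear perturbation of the objective, almost every bounded run converges to a local minimizer with quadratic growth. For the *backward-forward* algorithm, $f$ may be any proper lower semicontinuous function with a quadratic minorant, provided $g$ has a Lipschitz gradient and the proximal parameter is small enough and outside a countable set. For the *forward-backward* algorithm, which contains the stochastic subgradient method, $f$ and $g$ are weakly convex and $g$ is finite. No semialgebraicity, Kurdyka-Łojasiewicz inequality or active manifold is assumed. Without noise, for definable data and almost every perturbation and proximal parameter, the under-relaxed backward-forward algorithm has the same property from almost every initial point. An example shows that this fails without relaxation.

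**Keywords.** Backward-forward algorithm, nonconvex optimization, stochastic subgradient method, saddle points, genericity

**MSC:** 49J52, 62L20, 65K10, 90C15, 90C26

## 1. INTRODUCTION

The convergence theory of splitting methods for nonsmooth nonconvex problems rests largely on *tameness*: the data are taken to be semialgebraic, or definable in an o-minimal structure. Tameness yields the Kurdyka-Łojasiewicz inequality, and with it the convergence of bounded forward-backward sequences to critical points [1]. It is also used to show that the limit is typically a local minimizer. Indeed, after a generic linear perturbation, each critical point of a semialgebraic function lies on a smooth *active manifold* [9], along which one can try to imitate the smooth theory of saddle avoidance [4, 14, 16].

Davis and Drusvyatskiy [6] did this for damped proximal methods and weakly convex functions. Bianchi, Hachem and Schechtman [3] and Davis, Drusvyatskiy and Jiang [7] did it for stochastic subgradient methods, and obtained generic convergence to local minimizers for definable functions that are weakly convex or, in [7], Clarke regular. The recent work [18] relaxes the hypotheses on the noise, but still treats nonsmooth problems through active manifolds. Li [15] has shown that, without regularity, the stochastic subgradient method can be attracted by non-minimizing points of semialgebraic functions. The known generic results for nonsmooth problems thus require both tameness and regularity.

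Our starting point is the backward-forward algorithm of Attouch, Peypouquet and Redont [2], in which a proximal step is followed by a gradient step and then by a relaxation. In the convex case they attach to it an auxiliary function $f_\gamma+g_{-\gamma}$, and they ask whether a relaxed method of this kind is suited to tame optimization [2, Section 6.2].

We show that, with noisy gradients, this method needs neither tameness nor regularity. Let $f$ be proper, lower semicontinuous and minorized by a quadratic, and let $\nabla g$ be Lipschitz continuous. For almost every linear perturbation, and all but countably many small proximal parameters, almost every bounded run converges to a local minimizer with quadratic growth. The noise must excite all directions and the relaxation parameters must decay at a suitable rate (Assumption 3). Sparsity and rank penalties are covered, and so is the indicator function of any nonempty closed set. Under the same conditions on noise and steps, the proof also removes tameness from the weakly convex results of [3, 7].

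Two arguments replace the tame geometry. First, the area formula, applied in Minty's parametrization, shows that generic critical points satisfy an error bound and have either quadratic growth or quadratic descent. Second, these metric properties suffice to escape saddles: a barrier function shows that the noise reaches the region of descent, and a maximal inequality shows that the iterates are then unlikely to return. No invariant manifold is constructed.

Section 2 introduces the algorithms and describes their stationary points. Section 3 contains the main theorem. Section 4 deals with exact gradients, and Section 5 gives two examples on the roles of the order and of the relaxation. Section 6 lists some open questions.

## 2. THE ALGORITHMS AND THEIR STATIONARY POINTS

We work in $\mathbf R^d$ with the Euclidean norm $|\cdot|$. The letters $c,C$ denote positive constants that may change from line to line.

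Let $F:\mathbf R^d\to\mathbf R\cup\{+\infty\}$ be proper and lower semicontinuous, and write $F^a=F-\langle a,\cdot\rangle$. For $\rho\ge0$ and $v\in\operatorname{dom}F$, let $\partial^\rho F(v)$ be the set of all $s$ such that
$$F(x)\ge F(v)+\langle s,x-v\rangle-\tfrac\rho2|x-v|^2\qquad\text{for all }x .$$
We call $v$ *critical* if $0\in\partial^\rho F(v)$ for some $\rho$. The function $F$ is *$\rho$-weakly convex* if $F+\frac\rho2|\cdot|^2$ is convex. In that case $\partial^{\rho'}F$ is the usual subdifferential $\partial F$ for all $\rho'\ge\rho$.

Let $\gamma_F$ be the supremum of the $\tau>0$ for which $F+\frac1{2\tau}|\cdot|^2$ is bounded below. We call $F$ *prox-bounded* if there is such a $\tau$. For $0<\tau<\gamma_F$, set
$$F_\tau(u)=\min_x\Big\{F(x)+\frac1{2\tau}|x-u|^2\Big\},$$
and let $\operatorname{Prox}_{\tau F}u$ be the set of minimizers. Thus $v\in\operatorname{Prox}_{\tau F}u$ if, and only if, $(u-v)/\tau\in\partial^{1/\tau}F(v)$. By [21, Theorem 1.25 and Example 10.32], $\operatorname{Prox}_{\tau F}$ has nonempty values and a closed graph, and is locally bounded. Moreover, $\varphi=\frac12|\cdot|^2-\tau F_\tau$ is a finite convex function with
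$$\partial\varphi(u)=\operatorname{conv}\operatorname{Prox}_{\tau F}u.\tag{1}$$

**Lemma 2.1.** *Let $\bar s\in\partial^\rho F(\bar v)$, $\tau\rho<1$ and $\bar u=\bar v+\tau\bar s$. Then $|v-\bar v|\le\frac2{1-\tau\rho}|u-\bar u|$ whenever $v\in\operatorname{conv}\operatorname{Prox}_{\tau F}u$.*

*Proof.* It suffices to treat $v\in\operatorname{Prox}_{\tau F}u$. Adding the inequalities that define $\bar s\in\partial^\rho F(\bar v)$ and $(u-v)/\tau\in\partial^{1/\tau}F(v)$ gives $\langle u-\bar u,v-\bar v\rangle\ge\frac{1-\tau\rho}2|v-\bar v|^2$. □

### 2.1. The algorithms

The objective is $F=f+g$, where $f$ is proper and lower semicontinuous. The vector $\xi_n$ is the error in the forward step.

**Assumption 1.** The function $f$ is prox-bounded, $g$ has an $L$-Lipschitz gradient, and $0<\gamma<\bar\gamma:=\min\{1/L,\gamma_f\}$.

Note that $\bar\gamma=1/L$ if $f$ or $F$ is bounded below. Under Assumption 1, the *backward-forward algorithm* is
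$$\text{(BF)}\qquad\left\{\begin{array}{rcl}v_n&\in&\operatorname{Prox}_{\gamma f}u_n\\ w_n&=&v_n-\gamma(\nabla g(v_n)+\xi_n)\\ u_{n+1}&=&u_n+\lambda_n(w_n-u_n).\end{array}\right.$$
For convex $f$, this stochastic version is known as the normal map method [17].

**Assumption 2.** For some $\rho>0$, the functions $f$ and $g$ are $\rho$-weakly convex, $g$ is finite, and $0<h_n<1/\rho$.

Under Assumption 2, the *forward-backward algorithm* is
$$\text{(FB)}\qquad\left\{\begin{array}{rcl}b_n&\in&\partial g(x_n)\\ x_{n+1}&=&\operatorname{Prox}_{h_nf}\big(x_n-h_n(b_n+\xi_n)\big).\end{array}\right.$$
For $f=0$ it is the stochastic subgradient method. Under either assumption, $F$ is prox-bounded.

### 2.2. Generic critical points

**Definition 2.2.** The function $F$ is *nondegenerate* if each critical point $\bar v$ has the following properties.

(N1) For every $\rho\ge0$ there are $C,\delta>0$ such that $|v-\bar v|\le C|s|$ whenever $|v-\bar v|\le\delta$ and $s\in\partial^\rho F(v)$.

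(N2) There is $c>0$ for which one of the following holds:

- $F(x)\ge F(\bar v)+c|x-\bar v|^2$ near $\bar v$. We then call $\bar v$ a *strong local minimizer*.
- $\min_{|x-\bar v|\le t}F(x)\le F(\bar v)-ct^2$ for all small $t>0$. We then call $\bar v$ a *saddle*.

By (N1), each set $\{v:0\in\partial^\rho F(v)\}$ is discrete. Hence a nondegenerate function has at most countably many critical points.

**Theorem 2.3.** *If $F$ is proper, lower semicontinuous and prox-bounded, then $F^a$ is nondegenerate for Lebesgue-almost every $a\in\mathbf R^d$.*

*Proof.* Fix $\tau\in(0,\gamma_F)$ and let $\varphi$ be as in (1). Put
$$U=(I+\partial\varphi)^{-1},\qquad V=I-U,\qquad S=(U-V)/\tau .$$
These maps are Lipschitz on $\mathbf R^d$, and $V$ is the gradient of the Moreau envelope $\varphi_1$. We have $v\in\partial\varphi(u)$ exactly when $(u,v)=(U(z),V(z))$ with $z=u+v$.

Let $N_\tau$ be the image under $S$ of the set where $S$ is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula [12], $N_\tau$ is null. Let $N$ be the union of the sets $N_{1/k}$ over the integers $k>1/\gamma_F$.

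Take $a\notin N$, put $G=F^a$, and let $\bar v$ be critical for $G$. It suffices to prove (N1) for $\rho$ so large that $0\in\partial^\rho G(\bar v)$. Choose $\tau=1/k<\gamma_F$ with $\tau\rho\le1/2$, and set $\bar u=\bar v+\tau a$ and $\bar z=\bar u+\bar v$. Then $\bar v\in\operatorname{Prox}_{\tau F}\bar u$, so $S(\bar z)=a$. Therefore $S$, $U$ and $V$ are differentiable at $\bar z$, and $DS(\bar z)$ is invertible. Lemma 2.1 and (1) give $|V(z)-\bar v|\le4|U(z)-\bar u|$, whence
$$|z-\bar z|\le5|U(z)-\bar u|\qquad\text{for all }z .$$
Thus $DU(\bar z)$ is invertible as well. The matrix $DV(\bar z)$ is a second derivative, hence symmetric. It follows that
$$H=DS(\bar z)\,DU(\bar z)^{-1}=\tau^{-1}\big(I-2DV(\bar z)\big)\big(I-DV(\bar z)\big)^{-1}$$
is symmetric and invertible.

Let $v\in\operatorname{Prox}_{\tau G}x=\operatorname{Prox}_{\tau F}(x+\tau a)$ and $z=x+\tau a+v$. Then $U(z)-\bar u=x-\bar v$ and $S(z)-a=(x-v)/\tau$. Since $|z-\bar z|\le5|x-\bar v|$, we obtain, uniformly in the choice of $v$,
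$$\frac{x-v}\tau=H(x-\bar v)+o(|x-\bar v|).\tag{2}$$

If $s\in\partial^\rho G(v)$, then $v\in\operatorname{Prox}_{\tau G}x$ for $x=v+\tau s$. When $|v-\bar v|\le\delta$ and $|s|\le\delta$, with $\delta$ small, (2) gives $|x-\bar v|\le C|s|$, and so $|v-\bar v|\le(C+\tau)|s|$. When $|v-\bar v|\le\delta<|s|$ there is nothing to prove. This establishes (N1).

The locally Lipschitz function $G_\tau$ has gradient $(x-v)/\tau$ almost everywhere. Integrating (2) yields
$$G_\tau(x)=G(\bar v)+\tfrac12\langle H(x-\bar v),x-\bar v\rangle+o(|x-\bar v|^2).$$
If $H$ is positive definite, $\bar v$ is a strong local minimizer because $G\ge G_\tau$. Otherwise $\langle He,e\rangle<0$ for some unit vector $e$. Any $v\in\operatorname{Prox}_{\tau G}(\bar v+te/4)$ satisfies $|v-\bar v|\le t$ by Lemma 2.1, and $G(v)\le G_\tau(\bar v+te/4)\le G(\bar v)-ct^2$ for small $t$. Thus $\bar v$ is a saddle. □

### 2.3. The function $f_\gamma+g_{-\gamma}$

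Let Assumption 1 hold and put $m=1-\gamma L$. The function $\psi=\frac12|\cdot|^2-\gamma g$ is $m$-strongly convex and has a $2$-Lipschitz gradient. With $\psi^*$ its conjugate, $\Delta(u,x)=\psi^*(u)+\psi(x)-\langle u,x\rangle$ therefore satisfies
$$\tfrac14|u-\nabla\psi(x)|^2\le\Delta(u,x)\le\tfrac1{2m}|u-\nabla\psi(x)|^2.\tag{3}$$
Following [2, Lemma 4.5], let $g_{-\gamma}(u)=\sup_x\{g(x)-\frac1{2\gamma}|u-x|^2\}$, and set $E=f_\gamma+g_{-\gamma}$. Since $\gamma g_{-\gamma}=\psi^*-\frac12|\cdot|^2$, the function $E$ is continuous and
$$E(u)=\min_x\big\{F(x)+\gamma^{-1}\Delta(u,x)\big\},\tag{4}$$
the minimum being attained exactly on $\operatorname{Prox}_{\gamma f}u$. The composition $E\circ\nabla\psi$ is the forward-backward envelope of [23].

To each pair $(u,v)$ with $v\in\operatorname{Prox}_{\gamma f}u$ we attach
$$s=\frac{u-\nabla\psi(v)}\gamma,\qquad p=\frac{\nabla\psi^*(u)-v}\gamma .$$

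**Lemma 2.4.** *For every such pair, and all $u',x\in\mathbf R^d$:*

(i) *$s\in\partial^{L+1/\gamma}F(v)$, $\ \langle p,s\rangle\ge m|p|^2$ and $m|p|\le|s|\le2|p|$.*

(ii) *$E(u')\le E(u)+\langle p,u'-u\rangle+\frac1{2\gamma m}|u'-u|^2$.*

(iii) *$\frac\gamma4|s|^2\le E(u)-F(v)\le\frac\gamma{2m}|s|^2$, and $E(\nabla\psi(x))\le F(x)$.*

*Proof.* For (i), use $s=(u-v)/\gamma+\nabla g(v)$ and $\gamma s=\nabla\psi(v+\gamma p)-\nabla\psi(v)$. For (ii), take $x=v$ in (4) at the point $u'$ and use that $\nabla\psi^*$ is $1/m$-Lipschitz. Part (iii) follows from (3) and (4). □

Let $Z$ be the closed set of points $u$ for which $p=0$ for some $v\in\operatorname{Prox}_{\gamma f}u$. These are the stationary points of (BF). If $\bar u\in Z$, then $\bar v=\nabla\psi^*(\bar u)$ is critical for $F$ and $E(\bar u)=F(\bar v)$.

For a critical point $\bar v$, let $\rho(\bar v)=\inf\{\rho\ge0:-\nabla g(\bar v)\in\partial^\rho f(\bar v)\}$. We call $\gamma$ *admissible* if $\gamma\rho(\bar v)\ne1$ for every critical point $\bar v$. If $F$ is nondegenerate, all but countably many $\gamma$ are admissible. If $f$ is $\rho$-weakly convex and $\gamma\rho<1$, then $\gamma$ is admissible.

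**Lemma 2.5.** *Let $F$ be nondegenerate, $\gamma$ admissible, $\bar u\in Z$ and $\bar v=\nabla\psi^*(\bar u)$. For $u$ near $\bar u$ and $v\in\operatorname{Prox}_{\gamma f}u$,*
$$|v-\bar v|\le C|u-\bar u|,\qquad c|u-\bar u|\le|p|\le C|u-\bar u|,\qquad|E(u)-E(\bar u)|\le C|u-\bar u|^2 .$$
*In particular, $Z$ is discrete. If $\bar v$ is a saddle, then $\min_{|u-\bar u|\le t}E(u)\le E(\bar u)-ct^2$ for all small $t>0$.*

*Proof.* We have $-\nabla g(\bar v)=(\bar u-\bar v)/\gamma\in\partial^{1/\gamma}f(\bar v)$, so $\gamma\rho(\bar v)<1$ by admissibility. Lemma 2.1, applied to $f$, gives the first estimate. Next,
$$u-\bar u=\gamma s+\nabla\psi(v)-\nabla\psi(\bar v).$$
With the first estimate this gives $|s|\le C|u-\bar u|$, and with (N1) it gives $|u-\bar u|\le C|s|$. The bounds on $p$ follow from Lemma 2.4(i). Applying Lemma 2.4(ii) from $u$ to $\bar u$ and from $\bar u$ to $u$ gives the bound on $E$. The last assertion follows from $E(\nabla\psi(x))\le F(x)$ and $|\nabla\psi(x)-\bar u|\le2|x-\bar v|$. □

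## 3. CONVERGENCE: STOCHASTIC SETTING

To treat both algorithms together, we write $x_n=u_n$ and $h_n=\gamma\lambda_n$ in the case of (BF).

**Assumption 3.**

- The sequence $(h_n)$ is deterministic, positive and nonincreasing, with $\sum h_n^2<\infty$ and $\varepsilon_n:=1/h_{n+1}-1/h_n\to0$.
- The initial point is deterministic. For some filtration $(\mathcal F_n)$, the selection $v_n$ or $b_n$ is $\mathcal F_n$-measurable and $\xi_n$ is $\mathcal F_{n+1}$-measurable.
- Write $\mathbf E_n=\mathbf E[\,\cdot\mid\mathcal F_n]$. There are $\sigma>0$ and a finite nondecreasing function $\mu$ such that
$$\mathbf E_n\xi_n=0,\qquad\mathbf E_n[\xi_n\xi_n^{\top}]\succeq\sigma^2I,\qquad\mathbf E_n|\xi_n|^4\le\mu(|x_n|).$$

The first condition implies $\sum h_n=\infty$. It holds for $h_n=h_0(n+1)^{-\alpha}$ with $1/2<\alpha<1$. The covariance bound can be enforced by adding independent Gaussian noise.

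**Theorem 3.1.** *Let $f,g$ satisfy Assumption 1 or Assumption 2. There is a Lebesgue-null set $N\subset\mathbf R^d$, depending only on $F=f+g$, such that the following statements hold for every $a\notin N$ and every run that satisfies Assumption 3.*

(i) *Under Assumption 1, apply (BF) to $(f,g^a)$. Let $\gamma\in(0,\bar\gamma)$ lie outside a countable set, which depends only on $(f,g,a)$ and is empty if $f$ is convex. Almost surely, either $(u_n)$ is unbounded, or $(v_n)$ converges to a strong local minimizer $\bar v$ of $F^a$ and $F^a(v_n)\to F^a(\bar v)$.*

(ii) *Under Assumption 2, apply (FB) to $(f,g^a)$. Almost surely, either $(x_n)$ is unbounded, or it converges to a strong local minimizer of $F^a$.*

(iii) *Suppose that $F^a$ is coercive, that $\mathbf E_n|\xi_n|^2$ is bounded by a constant and, in case (ii), that $g$ is Lipschitz continuous. Then the iterates are almost surely bounded.*

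Take $N$ from Theorem 2.3 and replace $g$ by $g^a$. From now until the end of the proof, $F$ is nondegenerate and $\gamma$ is admissible.

### 3.1. Two inequalities shared by the algorithms

For (BF), let $E$ and $Z$ be as in Section 2.3, let $s_n,p_n$ be attached to $(u_n,v_n)$, and set $\omega\equiv0$.

For (FB), apply Section 2.3 to the pair $(F,0)$ with the parameter $\tau=1/(4\rho)$. This parameter is admissible because $F$ is $2\rho$-weakly convex. Then $E=F_\tau$, the set $Z$ consists of the critical points of $F$, and $p_n=(x_n-\operatorname{Prox}_{\tau F}x_n)/\tau$. Set $\omega(y)=\operatorname{dist}(0,\partial F(y))$.

In both cases Lemmas 2.4 and 2.5 apply, and $\omega(x_n)<\infty$ for $n\ge1$.

**Lemma 3.2.** *There is $c>0$ and, for every $R>0$, a constant $C$ such that, whenever $|x_n|,|y|,\omega(y)\le R$,*
$$E(x_{n+1})\le E(x_n)-ch_n|p_n|^2-h_n\langle p_n,\xi_n\rangle+Ch_n^2(1+|\xi_n|^2),\tag{5}$$
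$$\begin{aligned}|x_{n+1}-y|^2\le{}&|x_n-y|^2-2h_n\langle\xi_n,x_n-y\rangle\\&+Ch_n\big(|x_n-y|^2+|p_n|^2+\omega(y)^2\big)+Ch_n^2(1+|\xi_n|^2).\end{aligned}\tag{6}$$

*Proof.* Algorithm (BF) reads $x_{n+1}=x_n-h_n(s_n+\xi_n)$, and $s_n$ is bounded when $x_n$ is. Lemma 2.4(i) and (ii) give (5). Expanding the square and using $|s_n|\le2|p_n|$ gives (6).

For (FB) we follow a computation from [5]. Let $q\in\partial F(y)$, and write $q=q_f+q_g$ with $q_f\in\partial f(y)$ and $q_g\in\partial g(y)$. We have $y=\operatorname{Prox}_{h_nf}(y+h_nq_f)$, and $\operatorname{Prox}_{h_nf}$ is $(1-h_n\rho)^{-1}$-Lipschitz. Hence
$$(1-h_n\rho)|x_{n+1}-y|\le|x_n-y-h_n(b_n-q_g+q+\xi_n)| .$$
Square this inequality, and use $\langle b_n-q_g,x_n-y\rangle\ge-\rho|x_n-y|^2$ and the local boundedness of $\partial g$. For $x_n,y,q$ in a bounded set, we get
$$|x_{n+1}-y|^2\le(1+4\rho h_n)|x_n-y|^2-2h_n\langle q+\xi_n,x_n-y\rangle+Ch_n^2(1+|\xi_n|^2).$$
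Choosing $q$ of minimal norm gives (6). To obtain (5), choose $y=\operatorname{Prox}_{\tau F}x_n$ and $q=p_n$, so that $x_n-y=\tau p_n$, and use $E(x_{n+1})\le F(y)+\frac1{2\tau}|x_{n+1}-y|^2$. The resulting constant is $c=1-2\rho\tau=1/2$. □

### 3.2. Convergence to a stationary point

**Proposition 3.3.** *Almost surely, if $(x_n)$ is bounded, then it converges to a point of $Z$.*

*Proof.* Consider the series
$$\sum h_n\xi_n,\qquad\sum h_n\langle\xi_n,x_n\rangle,\qquad\sum h_n\langle\xi_n,p_n\rangle,\qquad\sum h_n^2|\xi_n|^2 .$$
If their terms are multiplied by $\mathbf 1_{\{|x_n|\le R\}}$, the first three become martingales bounded in $L^2$, and the last has finite expectation. Thus all four converge almost surely on the event that $(x_n)$ is bounded. Fix such an outcome. By (5), $\sum h_n|p_n|^2<\infty$.

Let $\hat x$ be a cluster point and $\epsilon>0$. Choose an iterate $y$ with $|y-\hat x|<\epsilon$ and $\omega(y)<\infty$. By (6),
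$$|x_k-y|^2\le|x_n-y|^2+C\sum_{j=n}^{k-1}h_j+o(1)\qquad(n\to\infty),\tag{7}$$
uniformly in $k\ge n$. Since $|x_n-y|\le2\epsilon$ infinitely often, the sum of the $h_k$ over the indices with $|x_k-y|\le3\epsilon$ is infinite. So $p_k\to0$ along a subsequence of these indices. The proximal map is locally bounded and has a closed graph, hence $\operatorname{dist}(\hat x,Z)\le4\epsilon$. Every cluster point therefore belongs to $Z$.

Now take $\epsilon$ so small that $\hat x$ is the only point of $Z$ within distance $5\epsilon$ of $\hat x$. If there were another cluster point, $|x_k-y|$ would pass infinitely often from below $2\epsilon$ to above $3\epsilon$. By (7), the upward increments of $|x_k-y|^2$ tend to zero. There would then be a cluster point with $2\epsilon\le|x-y|\le3\epsilon$, which is impossible. □

### 3.3. Escape from saddles

**Proposition 3.4.** *If the critical point associated with $\bar x\in Z$ is a saddle, then $\mathbf P(x_n\to\bar x)=0$.*

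*Proof.* Normalize so that $\bar x=0$ and $E(0)=0$, and put $e_k=E(x_k)$. Fix $\delta>0$ such that the estimates of Lemma 2.5 hold for $|x|\le\delta$. We shall reduce $\delta$ once, in Step 3; the constants $c,C$ are not affected by this. For a fixed $n_0$, set
$$A=\{x_n\to0\text{ and }|x_n|\le\delta\text{ for all }n\ge n_0\},\qquad\pi_n=\mathbf P(A\mid\mathcal F_n).$$
It suffices to prove that $\mathbf P(A)=0$. All indices below are at least $n_0$.

On $\{|x_k|\le\delta\}$, define $\eta_k=-h_k\langle p_k,\xi_k\rangle+Ch_k^2(|\xi_k|^2-\mathbf E_k|\xi_k|^2)$, with $C$ as in (5). By (5) and Lemma 2.5, there is $\kappa>0$ such that, on the event $G_k=\{\kappa h_k\le|x_k|^2\le\delta^2\}$,
$$e_{k+1}\le e_k-ch_k|x_k|^2+\eta_k,\qquad\mathbf E_k\eta_k=0,\qquad\mathbf E_k\eta_k^2\le Ch_k^2|x_k|^2.\tag{8}$$

*Step 1: there is $\Lambda\ge1$ such that $\pi_n\le1/2$ on $\{e_n\le-\Lambda h_n\}$.*

Suppose $e_n\le-\Lambda h_n$. Let $T$ be the first $k\ge n$ with $|x_k|>\delta$ or $e_k>-\Lambda h_n/2$. For $n\le k<T$ we have $C|x_k|^2\ge|e_k|\ge\Lambda h_k/2$, so $G_k$ holds if $\Lambda$ is large. On $A$, the time $T$ is finite and $e_T>-\Lambda h_n/2$. Summing (8) then gives
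$$\sum_{k=n}^{T-1}\eta_k\ \ge\ \frac{\Lambda h_n}2+\frac c{h_n}\sum_{k=n}^{T-1}\mathbf E_k\eta_k^2 .$$
The Dubins-Savage inequality [11] states that, for $\alpha,\beta>0$, a martingale starting from zero ever reaches $\alpha+\beta\times$ (its accumulated conditional variance) with probability at most $1/(1+\alpha\beta)$. Applying it conditionally on $\mathcal F_n$ to the martingale stopped at $T$, we get $\pi_n\le1/(1+c\Lambda/2)$. We fix $\Lambda$ so large that this is at most $1/2$.

*Step 2: there is $\theta\in(0,1)$ such that, for each small $t>0$, some point $y$ satisfies*
$$|y|\le t,\qquad\omega(y)\le t,\qquad E(x)\le-\theta t^2\ \text{ whenever }|x-y|\le\theta t.\tag{9}$$

For small $t'$, Lemma 2.5 provides $z$ with $|z|\le t'$ and $E(z)\le-ct'^2$. For (BF), take $y=z$. For (FB), take $y=\operatorname{Prox}_{\tau F}z$; then $E(y)\le F(y)\le E(z)$, and $|y|,\omega(y)\le Ct'$ by Lemma 2.5. Taking $t'$ to be a small fixed multiple of $t$, we have $|y|,\omega(y)\le t$ and $E(y)\le-ct^2$. Lemmas 2.4(ii) and 2.5 give
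$$E(x)\le-ct^2+Ct|x-y|+C|x-y|^2,$$
and (9) follows.

*Step 3: there is $\beta>0$ such that, for all large $n$, $\pi_n\le1-\beta$ on $\{|x_n|^2\le\kappa h_n\}$.*

Suppose $|x_n|^2\le\kappa h_n$. Put $t=(\Lambda h_n/\theta)^{1/2}$, which is at most $\delta$ for large $n$, and take $y$ from (9). Then
$$|x_n-y|^2\le Dh_n,\qquad D:=2\kappa+2\Lambda/\theta .$$
Let $n'$ be the first index with $\sum_{k=n}^{n'-1}h_k\ge1$. Since $h_k/h_{k+1}=1+\varepsilon_kh_k$, we have $h_k\ge h_n/2$ for $n\le k<n'$ when $n$ is large. Let $T$ now be the first $k\ge n$ with $|x_k-y|\le\theta t$ or $|x_k|>\delta$.

Consider $n\le k<T\wedge n'$ and write $r=|x_k-y|$, so that $\theta t<r\le2\delta$. Each of $|p_k|^2$, $\omega(y)^2$ and $h_k$ is at most $Cr^2$, with $C$ independent of $\Lambda\ge1$. Thus (6) takes the form
$$|x_{k+1}-y|^2\le r^2-h_nQ,\qquad Q=\frac{2h_k}{h_n}\,rX-Y,$$
where $X=\langle\xi_k,x_k-y\rangle/r$, $\ Y\ge0$ and $\mathbf E_kY\le Cr^2$. The variable $X$ is conditionally centered, so Hölder's inequality gives
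$$2\,\mathbf E_kX^+=\mathbf E_k|X|\ge\frac{(\mathbf E_kX^2)^{3/2}}{(\mathbf E_kX^4)^{1/2}}\ge c .$$
Hence $\mathbf E_kQ\ge-Cr^2$ and $\mathbf E_kQ^+\ge cr-Cr^2$. We choose $\delta$ so small that the last quantity is at least $cr/2$. From $\exp(x)\ge1+x+\frac12(x^+)^2$ and Jensen's inequality, we get, for every $K>0$,
$$\mathbf E_k\exp(KQ)\ge1+(cK^2-CK)\,r^2 .$$
Fix $K$ so large that $B:=\theta(cK^2-CK)>2KD$. Since $r^2\ge\theta^2t^2\ge\theta h_k$, the right-hand side is at least $1+Bh_k$. Therefore
$$W_k=\exp\Big(-\frac{K|x_k-y|^2}{h_n}\Big)\prod_{j=n}^{k-1}(1+Bh_j)^{-1},$$
stopped at $T\wedge n'$, is a submartingale with values in $[0,1]$. We have $W_n\ge\exp(-KD)$, and $W_{n'}\le\exp(-B/2)$ as soon as $Bh_n\le1$. Optional stopping gives
$$\mathbf P(T\le n'\mid\mathcal F_n)\ge\exp(-KD)-\exp(-B/2)=:2\beta>0 .$$
On $\{T\le n'\}$, either $|x_T|>\delta$ and $\pi_T=0$, or $e_T\le-\theta t^2\le-\Lambda h_T$ and $\pi_T\le1/2$ by Step 1. Consequently $\pi_n=\mathbf E_n\pi_{T\wedge n'}\le1-\beta$.

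*Step 4: conclusion.*

By Lévy's zero-one law, $\pi_n\to1$ almost surely on $A$. Steps 1 and 3 show that, almost surely on $A$,
$$G_k\text{ holds and }e_k/h_k>-\Lambda\qquad\text{for all large }k.\tag{10}$$
Divide (8) by $h_{k+1}$, and use $|e_k|\le C|x_k|^2$ and $\varepsilon_k\to0$. For large $k$, on $G_k$,
$$\frac{e_{k+1}}{h_{k+1}}\le\frac{e_k}{h_k}-\frac c2|x_k|^2+\frac{\eta_k}{h_{k+1}} .$$
Set $\Sigma_n=\sum_{k<n}\mathbf 1_{G_k}|x_k|^2$. Under (10), $\Sigma_n\to\infty$ because $\sum h_k=\infty$. The martingale $\sum_{k<n}\mathbf 1_{G_k}\eta_k/h_{k+1}$ has accumulated conditional variance at most $C\Sigma_n$. By the strong law for martingales, it is $o(\Sigma_n)$ almost surely on $\{\Sigma_n\to\infty\}$. Hence $e_n/h_n\to-\infty$ almost surely on $A$. This contradicts (10) unless $\mathbf P(A)=0$. □

*Proof of Theorem 3.1.* The set $Z$ is countable. By Propositions 3.3 and 3.4 and property (N2), almost every bounded run converges to a point of $Z$ associated with a strong local minimizer. This proves (ii). For (i), Lemma 2.5 gives $v_n\to\bar v$ and $s_n\to0$, and then Lemma 2.4(iii) gives $F(v_n)\to F(\bar v)$.

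Under the hypotheses of (iii), the proof of Lemma 3.2 gives (5) for all $x_n$, with remainder $Ch_n^2(1+|p_n|^2+|\xi_n|^2)$ and a constant independent of $R$. For large $n$ the term in $|p_n|^2$ is absorbed, so that $\mathbf E_nE(x_{n+1})\le E(x_n)+Ch_n^2$. By (3) and (4), $E$ is coercive and bounded below. The Robbins-Siegmund theorem [19] shows that $E(x_n)$ converges almost surely, and hence $(x_n)$ is bounded. □

### 3.4. Discussion

3.4.1. *About the assumptions.* The perturbation $a$ serves only to obtain (N1) and (N2), so the conclusions hold with $a=0$ whenever $F$ is nondegenerate. This includes saddles without an active manifold, such as the origin for $F(x)=-x|x|$, which attracts the noiseless gradient method from one side. Some perturbation is needed in general, since a constant function has no strong local minimizer.

3.4.2. *Novelty and sources.* The use of Minty's parametrization for second-order differentiability goes back to Rockafellar [20]. Relatives of Theorem 2.3 without tameness are due to Fu [13], for sets of positive reach, and to Drusvyatskiy and Lewis [10], for convex and lower-$C^2$ functions. The Moreau envelope was used as a Lyapunov function for (FB) in [5]. The plan of first moving away from the saddle and then excluding a return is that of Pemantle [16], and the barrier in Step 3 is modeled on the proof of Hopf's lemma. To our knowledge, Proposition 3.4 and Theorem 3.1 are new. They do not contain all of [7], which also treats definable Clarke regular functions that are not weakly convex.

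## 4. CONVERGENCE: EXACT GRADIENTS

When there is no noise, tameness and relaxation together can take its place. Here *definable* refers to a fixed o-minimal structure on the real field [8]; semialgebraic functions are an example.

**Theorem 4.1.** *Let Assumption 1 hold, and consider (BF) with $\xi_n=0$ and $\lambda_n=\lambda\in(0,1]$.*

(i) *If $F$ is nondegenerate and $\gamma$ is admissible, then in every bounded run $(v_n)$ converges R-linearly to a critical point of $F$.*

(ii) *Let $f$ and $g$ be definable. For almost every $(a,\gamma)\in\mathbf R^d\times(0,\bar\gamma)$ and every $\lambda<1$, the following holds for almost every $u_0$: in every bounded run for $(f,g^a)$ starting at $u_0$, the sequence $(v_n)$ converges R-linearly to a strong local minimizer of $F^a$.*

*Proof.* (i) The convex function $\Delta(\cdot,v_n)$ vanishes at $w_n$, so $\Delta(u_{n+1},v_n)\le(1-\lambda)\Delta(u_n,v_n)$. By (3) and (4),
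$$E(u_{n+1})\le E(u_n)-\tfrac{\lambda\gamma}4|s_n|^2.\tag{11}$$
In a bounded run, $s_n\to0$ and $u_{n+1}-u_n\to0$. The cluster points form a connected subset of the discrete set $Z$, so $u_n\to\bar u\in Z$. Lemma 2.5 gives $0\le E(u_n)-E(\bar u)\le C|s_n|^2$ for large $n$, and by (11) this gap decreases geometrically. Finally, $|v_n-\bar v|^2\le C|s_n|^2\le C(E(u_n)-E(\bar u))$.

(ii) Fix $\gamma$, and write $P=\operatorname{Prox}_{\gamma f}$ and $J=(I-\gamma\nabla g)\circ P$. Let $O$ be the set of points near which $P$ is single-valued and both $P$ and $J$ are of class $C^1$. By (1), $P$ is single-valued almost everywhere. By $C^1$ cell decomposition [8], the complement of $O$ has dimension less than $d$. Hence the definable set
$$\{(u-J(u))/\gamma:\ u\notin O,\ P(u)\text{ is a singleton}\}$$
is null.

The pairs $(a,\gamma)$ for which $a$ lies in this set form a definable set, and so do the pairs for which $\gamma$ is not admissible for $(f,g^a)$. By Theorem 2.3 and Fubini's theorem, almost every pair avoids both sets and has $F^a$ nondegenerate. Fix such a pair, and let $E$ and $Z$ refer to $(f,g^a)$. By Lemma 2.5, $P$ is a singleton at each $\bar u\in Z$. As $\bar u-J(\bar u)=\gamma a$, we conclude that $Z\subset O$.

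On $O$, the iteration is the $C^1$ map $M=(1-\lambda)I+\lambda(J+\gamma a)$. The monotonicity of $P$ and the properties of $\nabla\psi$ give
$$\langle DP\,x,x\rangle\ge0,\qquad\langle DJ\,x,DP\,x\rangle\ge m|DP\,x|^2,\qquad|DJ\,x|\le2|DP\,x| .$$
If $DM\,x=0$, then $DJ\,x=-\frac{1-\lambda}\lambda x$. The three inequalities force $DP\,x=0$, then $DJ\,x=0$, and finally $x=0$ because $\lambda<1$. Thus $M$ is a local diffeomorphism on $O$. Since $O$ has full measure, the points that have a successor in a given null set form a null set.

Let $\bar u\in Z$ correspond to a saddle. For small $t$, take $y$ with $|y-\bar u|\le t$ and $E(y)\le E(\bar u)-ct^2$. By (11) and Lemma 2.5, $E(\bar u)-E(M^jy)$ is multiplied at each step by at least a fixed $\nu>1$, as long as the orbit stays near $\bar u$. For fixed $k$ and small $t$, this gives $|M^ky-\bar u|^2\ge c\nu^kt^2$. Letting $t\to0$, we find $\|DM(\bar u)^k\|^2\ge c\nu^k$ for all $k$. So $DM(\bar u)$ has an eigenvalue of modulus greater than one.

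We finish as in [6, 14]. By the center-stable manifold theorem [22, Theorem III.7], the points whose forward orbit remains in a small neighborhood of $\bar u$ lie in a submanifold of positive codimension. Taking predecessors repeatedly, and then the union over the countably many saddles, we obtain a null set of initial points. Outside this set, (i) and (N2) give the conclusion. □

## 5. TWO EXAMPLES

### 5.1. With noise, the order of the steps matters

Let $f$ be the indicator function of $[0,\infty)$, let $g(x)=x+x^2/2$ and $|a|<1$, and let the $\xi_n$ be independent standard Gaussian variables. The only critical point of $F^a$ is its minimizer $0$. Exchanging the first two steps of (BF), with the same parameters, gives
$$x_{n+1}=x_n+\lambda_n\big([x_n-\gamma(1-a+x_n+\xi_n)]^+-x_n\big).$$
On the event $x_n\to0$, the conditional mean of the factor multiplying $\lambda_n$ tends to a positive constant, while the martingale part of the sum converges. Since $\sum\lambda_n=\infty$, this event has probability zero. The exchanged scheme therefore fails even for convex data.

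### 5.2. Without noise, relaxation is needed

We show that Theorem 4.1(ii) is false for $\lambda=1$. In $\mathbf R^2\subset\mathbf C^2$, consider the unit vectors
$$e_1=(1,0),\quad e_2=\tfrac12(1,\sqrt3),\quad e_3=\tfrac12(-1,\sqrt3),\quad e_4=-\tfrac1{\sqrt{316}}(17,3\sqrt3),\quad e_5=-e_1 .$$
The products $c_j=\langle e_{j-1},e_j\rangle$ are $c_2=c_3=1/2$, $c_4=4/\sqrt{316}$ and $c_5=17/\sqrt{316}$. Let $C_0=\{0\}$ and
$$C_j=\{\zeta e_j:\zeta\in\mathbf C,\ |\zeta|=1\}\quad(j=1,5),\qquad C_j=\{\zeta e_j:\zeta\in\mathbf C,\ |\zeta|\le1\}\quad(j=2,3,4).$$
On $\mathbf C^2\times\mathbf R=\mathbf R^5$, take $g=0$, and let $f$ equal $-100j$ on $C_j\times\{10j\}$ and $+\infty$ elsewhere. This function is semialgebraic and lower semicontinuous.

Let $\gamma\in[0.9,1.1]$. Suppose $|z|\le2$ and $|t-10j|\le0.1$ for some $j\in\{-1,\dots,5\}$. Comparing the six levels shows that $\operatorname{Prox}_{\gamma f}(z,t)$ is obtained by projecting onto the level of index $\min\{j+1,5\}$.

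Take $a=(a_1,a_2,a_3)\in\mathbf C^2\times\mathbf R$ small, with $a_1\ne0$, and put $\alpha_j=a_1e_{j,1}+a_2e_{j,2}$. For $\lambda=1$ the iteration is $u_{n+1}=v_n+\gamma a$. From any $u_0$ near $(0,-10)$ we get $v_0=0$, and then $v_j=(\zeta_je_j,10j)$ for $1\le j\le5$, where
$$\zeta_1=\frac{a_1}{|a_1|},\qquad\zeta_j=c_j\zeta_{j-1}+\gamma\alpha_j\quad(j=2,3,4),\qquad\zeta_5=\frac{c_5\zeta_4-\gamma a_1}{|c_5\zeta_4-\gamma a_1|}.$$
The coefficient of $a_2$ in $\zeta_4$ is $\gamma\big(\frac{3\sqrt3}4c_4-\frac{3\sqrt3}{\sqrt{316}}\big)=0$. Hence $c_5\zeta_4-\gamma a_1$ is a real multiple of $a_1$, and the multiple is positive when $a$ is small. It follows that $\zeta_5=a_1/|a_1|$, and that $v_n=v_5$ for all $n\ge5$.

The point $v_5=(-\frac{a_1}{|a_1|}e_1,50)$ is the strict *maximizer* of $F^a$ on the last circle. The failure thus occurs on an open set of triples $(a,\gamma,u_0)$.

## 6. FURTHER REMARKS

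(i) We do not know whether definability can be removed from Theorem 4.1(ii). The proof of Theorem 2.3 gives differentiability only at the critical point itself, which is not enough for the stable manifold theorem.

(ii) Assumption 3 excludes steps proportional to $1/n$. The condition $\varepsilon_n\to0$ enters in Step 4 of Proposition 3.4, where it prevents the noise from fading faster than the iterates approach the saddle.

(iii) Algorithm (BF) uses exact proximal points, and the results are asymptotic. It would be useful to allow inexact backward steps, and to estimate the constants in (N1) and (N2) when the perturbation is drawn at random.
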